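# The Limits of Correcting Confounding via Random Selection of Background Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Minorics and Janzing (2022) correct hidden confounding by combining $m$ regressions of a target $Y$ on a potential cause $X$. Each regression adjusts for $k$ randomly selected background variables, whose influence on $Y$ is spherically symmetric. We determine how accurate any method can be in this scenario when the number of hidden factors is unrestricted. With infinite samples, many background variables, and $\log m\le k^{\alpha}$ for an absolute constant $\alpha>0$, the minimax squared error for the causal coefficient is of order
$$\frac{\log\min\{k,m\}}{k\,(\log m)^2}.$$
Averaging the coefficients has worst-case error at least $1/(32k)$ for every $m$. It can therefore be beaten by an unbounded factor, but only by a polylogarithmic one. If the subsets may be chosen freely, even adaptively, the minimax error is of order $1/(k\sqrt m)$.

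## 1 Introduction

Studies of the same causal question rarely record the same covariates. Each adjusts for a few background variables and remains confounded by the rest. It is natural to hope that many such studies, taken together, remove the confounding that none of them removes alone.

Chen, Minorics and Janzing (2022), henceforth CMJ, give a model for this hope. There are $q$ background variables $W$, their coefficients are drawn from a spherically symmetric prior, and dataset $j$ contains $(Y,X,W_{S_j})$. CMJ average the regression coefficients $\hat\beta(S_j)$ to estimate the causal coefficient $\beta$, and use their stability to test $\beta=0$. Their guarantees assume a trace condition as $q\to\infty$. Under their Gaussian prior, this condition says that the individual $\hat\beta(S_j)$ already have vanishing mean squared error on average. It leaves open what is gained by having many datasets.

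We answer this question without that condition. For datasets with $k$ background variables each, the answer is as follows.

| Use of the $m$ datasets | Worst-case squared error |
|---|---|
| Random selection, averaged coefficients | at least $1/(32k)$ |
| Random selection, best estimator, $2\le m\le k$ | $\asymp 1/(k\log m)$ |
| Random selection, best estimator, $k\le m\le \exp(k^\alpha)$ | $\asymp \log k/(k\log^2 m)$ |
| Best selection, best estimator | $\asymp 1/(k\sqrt m)$ |
| All $km$ variables recorded jointly | $\asymp 1/(km)$ |

The paper makes three contributions.

1. We prove a lower bound for all estimators and tests based on randomly selected background variables (Theorem 4.1).
2. We construct an estimator that attains the bound, including its change of regime at $m=k$ (Theorem 5.1).
3. We show that a simple overlapping design is optimal among all adaptive designs (Theorem 6.1).

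## 2 Related work

**Random selection and coefficient stability:** Altonji et al. (2005) and Oster (2019) use observed controls to calibrate the effect of unobserved ones. Diegert et al. (2026) study sensitivity parameters under random sampling of covariates, and Loh and Vansteelandt (2021) extrapolate effect estimates heuristically in the number of controls. These works use one jointly observed set of controls. Spherical priors for confounding appear in Janzing and Schölkopf (2018). Kundu et al. (2019) combine regressions with disparate covariates using a reference sample in which all covariates are measured together. We have no such sample, and we know of no earlier minimax analysis in $k$ and $m$ for the scenario of CMJ.

**Correcting the bias of averages:** Dereziński and Mahoney (2019) weight local estimates by determinants to remove the bias of averaged matrix inverses. Dereziński et al. (2020) develop the underlying theory of random matrices whose minors commute with expectation. Our weights and Lemma A.2 adapt their ideas to products of randomized Kaczmarz steps (Strohmer and Vershynin, 2009). Lemma A.1 is a standard online-to-batch argument.

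**Estimating the unseen:** Chebyshev extrapolation and moment matching yield logarithmic gains in species estimation (Orlitsky et al., 2016; Wu and Yang, 2019) and in learning from many small samples (Vinayak et al., 2019). We use both tools. We also use smoothing by a convolution power, as in Roos (2010); see Han and Niles-Weed (2024) for related bounds on permutation mixtures. The vector field in Lemma B.4 follows the integration by parts of Malliavin calculus. Theorem 6.1 is close in spirit to the kernel query bounds of Fernández et al. (2019), which concern recovering a whole ridge regression solution.

## 3 Notation and problem setup

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines, and $f\asymp g$ means $cg\le f\le Cg$. Logarithms are natural. The standard normal density is $\phi$, and TV is total variation distance.

**Problem setup.** We use the structural equation model of CMJ with scalar $X$:
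$$
\begin{aligned}
Z&\leftarrow N_z\in\mathbb R^r, & W&\leftarrow AZ+N_w\in\mathbb R^q,\\
X&\leftarrow b^\top Z+N_x, & Y&\leftarrow \beta X+\gamma^\top W+N_y .
\end{aligned}\tag{1}
$$

**Assumption 3.1.**
(i) All noise coordinates are independent centered Gaussians, and $\operatorname{Cov}(N_z)=I$.
(ii) $\operatorname{Var}(W_i)\le1$ for all $i$, $\|b\|\le 1$, and $\operatorname{Var}(N_x)=1$.
(iii) $\gamma\sim\mathcal N(0,I_q/q)$ is drawn once and shared by all datasets.

Part (iii) is the prior of Theorem C.1 in CMJ, with unit scale. Apart from (ii), the quantities $r,A,b,\beta$ and the noise variances are arbitrary and unknown.

Dataset $j\in\{1,\dots,m\}$ consists of a set $S_j$ of $k$ indices and the exact covariance matrix of $(Y,X,W_{S_j})$ given $\gamma$. This is the infinite sample limit in which CMJ state their identification results. Lower bounds in this limit also hold for independent finite samples of any size.

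Under *random selection*, the $S_j$ are independent uniform $k$-subsets. Define
$$\mathcal R_{\rm RS}(k,m)=\sup_{q\ge k}\ \inf_{\hat\beta}\ \sup_{\text{models}}\ \mathbb E(\hat\beta-\beta)^2 .$$
The expectation is over $\gamma$, the subsets, and any randomization of the estimator. Define $\mathcal R_{\rm opt}(k,m)$ in the same way, but let the procedure also choose each $S_j$ after seeing the earlier datasets.

Our upper bounds hold for every $q\ge k$ and use the prior only through $\mathbb E\gamma\gamma^\top=I_q/q$. Our lower bounds hold for all sufficiently large $q$.

## 4 The limits of random selection

We first explain why averaging stalls and then state the main result. The proofs are in the appendices.

**The problem with averaging:** Let $r=1$ and $b=1$. Let a fraction $1/(2k)$ of the background variables equal $Z$, and let the others be pure noise. The sum $g$ of the coefficients of the former has variance $1/(2k)$. If $S_j$ contains one of them, then $\hat\beta(S_j)=\beta$. Otherwise, which happens with probability at least $1/2$, we have $\hat\beta(S_j)=\beta+g/2$. Thus, for every $m$,
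$$\mathbb E\Big(\frac1m\sum_j\hat\beta(S_j)-\beta\Big)^2\ge\frac1{32k}.$$
A single dataset already allows error $1/k$ in every model (Lemma A.1). Hence averaging gains at most a constant factor in the worst case.

**The minimax rate:** Put
$$\varrho(k,m)=\frac{\log\min\{k,m\}}{k(\log m)^2}.$$

**Theorem 4.1.** *There is an absolute constant $\alpha\in(0,1/2)$ such that, for all $k,m\ge2$ with $\log m\le k^\alpha$:*

*(i) $\mathcal R_{\rm RS}(k,m)\asymp\varrho(k,m)$.*

*(ii) For all sufficiently large $q$, every test of $\beta=0$ against $\beta=c\sqrt{\varrho(k,m)}$ has worst-case type I and type II errors that sum to at least $1/2$.*

By (i) and Chebyshev's inequality, effects with $|\beta|\ge C\sqrt\varrho$ can be detected. The theorem therefore settles both the estimation task and the testing task of CMJ in this range. Its lower bound covers their stability statistic and every other function of the $m$ covariance matrices.

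If $\log m>k^\alpha$, we can enlarge $k$ to $\lceil(\log m)^{1/\alpha}\rceil$, which only makes the problem easier. This gives
$$\mathcal R_{\rm RS}(k,m)\ge c(\log m)^{-C}.\tag{2}$$
So for fixed $k$, no method converges at a polynomial rate in $m$.

**Why the datasets cannot be pieced together:** The hard model has many confounding factors, each of which appears in a dataset at its own rate. Two obstacles prevent a direct moment matching argument.

First, $\operatorname{Cov}(W_i,Y)$ is an exact real number, which could serve as a label for recognizing a factor across datasets. We blur these labels with additional factors that do not affect $X$.

Second, $\gamma$ is drawn only once. The datasets can therefore reveal empirical moments of the realized factor effects far more precisely than these moments fluctuate under the prior, and matching the moments of two priors is not enough. We instead move the realized effects along a vector field that preserves order $(\log m)^2$ empirical moments exactly while changing the confounding bias.

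## 5 An estimator that attains the limit

Equip the span of $N_x,X,W_1,\dots,W_q$ with the covariance inner product, and define
$$K=\frac1q\sum_iW_i\otimes W_i,\qquad \|T\|_K^2=\langle T,KT\rangle .$$
Then $K\succeq0$, $\operatorname{tr}K\le1$ and $KN_x=0$.

Call $T$ an *instrument* if it is a linear combination of $X$ and recorded background variables, with coefficients computed without using $Y$. By linearity, $\hat\beta_T=\operatorname{Cov}(T,Y)/\langle T,X\rangle$ is computable even when $T$ mixes variables from different datasets. By (1),
$$\mathbb E_\gamma(\hat\beta_T-\beta)^2=\|T\|_K^2/\langle T,X\rangle^2 .\tag{3}$$

From a uniform $k$-subset we can generate $k$ independent uniform indices $i_1,\dots,i_k$. List the subset in random order. At each step, repeat each index used so far with probability $1/q$, and otherwise take the next new one.

Let $s=\lfloor k/2\rfloor$ and $\Pi_l=I-W_{i_l}\otimes W_{i_l}$. Let $N(t)$ be a unit-rate Poisson process, drawn independently for each dataset. Each dataset then gives two independent operators,
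$$G=\frac1s\sum_{l=0}^{s-1}\Pi_l\cdots\Pi_1,\qquad H_t=I-\Pi_{s+N(t)}\cdots\Pi_{s+1}.\tag{4}$$
Both preserve the span of $(X,W_{S_j})$, and the range of $H_t$ lies in it. All quantities below can therefore be computed from the datasets.

**Algorithm 1 (Determinantal extrapolation).**

**Input:** $m$ datasets, one spare dataset, and an integer $J\ge1$.

1. Set $L=\lceil(\log m)/12\rceil$ and $t_l=lk/(8L)$ for $1\le l\le L$. Expand
$$P(y)=y\,\frac{1-\cos(L\arccos y)}{L^2(1-y)}=\sum_{l=1}^Lp_ly^l .$$
2. If $J=1$, let $U_l$ be the average of $G(I-H_{t_l})X$ over the datasets.
3. If $J\ge2$, form the following averages over the datasets, for complex $z$ with $|z|=J/k$:
$$\hat D=\operatorname{avg}\,\det(I-zH_{t_l}),\qquad \hat A=\operatorname{avg}\,G\operatorname{adj}(I-zH_{t_l})X .$$
Set $U_l(z)=\hat A/\hat D$ if $|\hat D|\ge e^{-J}/2$, and $U_l(z)=0$ otherwise. Let $U_l$ be the real part of the mean of $(1-1/z)^JU_l(z)$ over the circle.
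4. Set $T=\sum_lp_lU_l$.

**Output:** $\hat\beta_T$. If some dataset has $N(k/8)>k/2$, or if $\langle T,X\rangle<1/2$, output instead the estimator of Lemma A.1 on the spare dataset.

**Theorem 5.1.** *Let $k\ge4$ and $2\le m\le e^{k/8}$. Suppose that $J=1$, or that $2\le J\le k/4$ and $(9k/J)^{2J}\le m^{1/4}$. In every model, Algorithm 1 has mean squared error at most $C/(kJ\log m)$.*

The determinants make each dataset act as if it had $J$ times as many variables. The polynomial gains a further factor $\log m$.

The choice $J=\max\{1,\lfloor\log m/(8\log 9k)\rfloor\}$ proves the upper bound in Theorem 4.1. Setting aside one dataset affects only constants, and Lemma A.1 covers bounded $k$ or $m$. For large $k$, the choice $m=\lfloor e^{k/8}\rfloor$ and $J=\lfloor k/1000\rfloor$ gives error $C/k^3$.

## 6 Choosing the background variables

When $q$ is large, random subsets do not overlap. Deliberate overlap helps much more.

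**Theorem 6.1.** *For all $k\ge2$ and $m\ge1$, we have $\mathcal R_{\rm opt}(k,m)\asymp1/(k\sqrt m)$. A nonadaptive design attains this rate.*

The design splits a random pool of order $k\sqrt m$ variables into blocks of size $\lfloor k/2\rfloor$ and records every pair of blocks. It visits far fewer variables than random selection, but it learns all covariances among them.

## 7 Conclusions and discussions

Spherical symmetry permits confounding correction under arbitrary dependence among the background variables. The attainable accuracy depends on which variables are recorded together. Repeating random selection gains only logarithmic factors, whereas coordinated selection gains a factor $\sqrt m$.

The results have three limitations. The exponent $\alpha$ is small and has not been optimized. For $\log m>k^\alpha$ our bounds do not match; in particular, we do not decide whether $\mathcal R_{\rm RS}(k,m)\to0$ for fixed $k$, although (2) shows that any such convergence is slow. Finally, the upper bounds assume exact covariances, and we have not analyzed Algorithm 1 under sampling noise.

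## Appendix A. Proof of Theorem 5.1

Since $\|W_i\|\le1$, every $T$ satisfies
$$\|(I-W_i\otimes W_i)T\|^2\le\|T\|^2-|\langle T,W_i\rangle|^2 .\tag{5}$$

**Lemma A.1.** *Suppose that $i_1,\dots,i_n$ are independent and uniform, and that all covariances among $Y,X,W_{i_1},\dots,W_{i_n}$ are known. Then some estimator has mean squared error at most $1/n$.*

*Proof.* Let $T_l$ be the residual of $X$ after projection on the first $l$ variables. Then $\langle T_l,X\rangle=\|T_l\|^2\ge1$. By (5), $\mathbb E\|T_{l+1}\|^2\le\mathbb E\|T_l\|^2-\mathbb E\|T_l\|_K^2$. Hence $\sum_{l<n}\mathbb E\|T_l\|_K^2\le\|X\|^2-1\le1$. Apply (3) to $T_l$ with $l$ uniform on $\{0,\dots,n-1\}$. ∎

For the analysis, extend each index sequence indefinitely, so that (4) is always defined. Put $\|T\|_*^2=\|T\|^2+s\|T\|_K^2$. Telescoping (5) and using convexity gives, for every fixed $T$,
$$\mathbb E\|GT\|_*^2\le2\|T\|^2 .\tag{6}$$
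Write $\bar G=\mathbb EG=s^{-1}\sum_{l<s}(I-K)^l$ and $\bar H_t=\mathbb EH_t=I-e^{-tK}$.

**Lemma A.2.** *For every complex $z$,*
$$\mathbb E\det(I-zH_t)=\det(I-z\bar H_t),\qquad \mathbb E\operatorname{adj}(I-zH_t)=\operatorname{adj}(I-z\bar H_t).$$

*Proof.* Let $\wedge^j$ denote the $j$th exterior power. The derivative $\mathcal L_j(B)=\frac{d}{d\epsilon}\wedge^j(I+\epsilon B)|_{\epsilon=0}$ is linear in $B$. If $B$ has rank at most one, then $\wedge^j(I-B)=I-\mathcal L_j(B)$. Multiplicativity and independence give
$$\mathbb E\wedge^j(I-H_t)=\mathbb E\,(I-\mathcal L_j(K))^{N(t)}=e^{-t\mathcal L_j(K)}=\wedge^je^{-tK}.$$
So all minors of $I-H_t$ commute with expectation. Each minor of $I-zH_t$ is a fixed affine combination of these minors. ∎

**Lemma A.3.** *Let $\kappa_1=1$, and let $\kappa_J=(9k/J)^{2J}$ for $2\le J\le k/4$. Then*
$$\mathbb E\|U_l-\bar Ge^{-Jt_lK}X\|_*^2\le C\kappa_J/m .$$

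*Proof.* For $J=1$, $U_l$ is an unbiased average, and the claim follows from (6).

Let $J\ge2$, $t=t_l\le k/8$ and $|z|=J/k\le1/4$. The operator $H_t$ has norm at most $2$ and, by telescoping, nuclear norm at most $N(t)$. Therefore
$$\|(I-zH_t)^{-1}\|\le2,\qquad \mathbb E|\det(I-zH_t)|^2\le\mathbb Ee^{2|z|N(t)}\le e^{3|z|t}\le e^J .$$
The eigenvalues of $\bar H_t$ lie in $[0,1]$ and sum to at most $t$. Hence $|\det(I-z\bar H_t)|\ge e^{-2|z|t}\ge e^{-J}$.

Put $\bar U(z)=\bar G(I-z\bar H_t)^{-1}X$, so that $\|\bar U(z)\|_*\le C$ by (6). By Lemma A.2 and (6), $\hat A-\hat D\bar U(z)$ is an average of $m$ independent centered terms, each with second moment at most $Ce^J$ in $\|\cdot\|_*$. Chebyshev's inequality also gives $\mathbb P(|\hat D|<e^{-J}/2)\le4e^{3J}/m$. Together these yield
$$\mathbb E\|U_l(z)-\bar U(z)\|_*^2\le Ce^{3J}/m .$$
Expanding the resolvent in powers of $z$ shows that the mean of $(1-1/z)^J\bar U(z)$ over the circle is $\bar G(I-\bar H_t)^JX=\bar Ge^{-JtK}X$. Since $|1-1/z|\le2k/J$ and $2e^{3/2}<9$, Minkowski's inequality finishes the proof. ∎

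*Proof of Theorem 5.1.* The absolute coefficients of the Chebyshev polynomial of degree $L$ sum to at most $(1+\sqrt2)^L$. Division by $1-y$ replaces coefficients by partial sums, so $\sum_l|p_l|\le4^L$.

Put $\tau=Jk/(8L)$ and $\bar T=\bar GP(e^{-\tau K})X$. Lemma A.3 gives
$$\mathbb E\|T-\bar T\|_*^2\le C\,16^L\kappa_J/m\le Cm^{-1/2}.\tag{7}$$

We have $P(1)=1$ and $0\le P\le1$ on $[0,1]$. Thus $\bar GP(e^{-\tau K})$ is positive semidefinite and fixes $N_x$, which gives $\langle\bar T,X\rangle\ge1$. For $\lambda>0$,
$$\lambda P(e^{-\tau\lambda})^2\le\frac{2\lambda}{L^2(e^{\tau\lambda}-1)}\le\frac2{\tau L^2}.$$
Hence $\|\bar T\|_K^2\le32/(kJL)$.

By (7), $\mathbb P(\langle T,X\rangle<1/2)\le Cm^{-1/2}$. The probability that some $N(k/8)$ exceeds $k/2$ is at most $me^{-k/4}\le1/m$. Both events are independent of $\gamma$ and of the spare subset. By (3), (7) and Lemma A.1, the mean squared error is at most
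$$4\,\mathbb E\|T\|_K^2+\frac{C}{k\sqrt m}\le\frac C{kJL}+\frac C{k\sqrt m}.$$
The hypothesis implies $J\le C\log m$, so the second term is absorbed by the first. ∎

## Appendix B. Proof of the lower bounds in Theorem 4.1

### B.1 Random loadings

Let $\mu$ be a distribution on the unit ball of $\mathbb R^r$ with nonsingular second moment matrix $\Sigma$. We define a prior on models. Draw the rows $a_i$ of $A$ independently from $\mu$, set $\operatorname{Var}(N_{w,i})=1-\|a_i\|^2$, and draw $\operatorname{Var}(N_y)$ uniformly from $[0,q]$.

Put $h=\beta b+A^\top\gamma$. Apart from constants and $\operatorname{Var}(Y)$, the recorded covariances are
$$
\begin{aligned}
\operatorname{Cov}(W_i,W_{i'})&=a_i^\top a_{i'}\quad(i\ne i'), & \operatorname{Cov}(W_i,X)&=a_i^\top b,\\
\operatorname{Cov}(W_i,Y)&=a_i^\top h+(1-\|a_i\|^2)\gamma_i, & \operatorname{Cov}(X,Y)&=\beta+b^\top h .
\end{aligned}\tag{8}
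$$

**Lemma B.1.** *Replace $h$ in (8) by an independent $\mathcal N(0,\Sigma)$ vector, and replace $\operatorname{Var}(Y)$ by an independent uniform variable on $[0,q]$. For any design, the law of the observations changes in TV by at most $\frac12|\beta|(b^\top\Sigma^{-1}b)^{1/2}$, plus a term that vanishes as $q\to\infty$.*

*Proof.* The difference $\operatorname{Var}(Y)-\operatorname{Var}(N_y)$ is bounded in probability, so replacing $\operatorname{Var}(Y)$ has vanishing cost.

The pairs $(a_i,\gamma_i)$ are exchangeable and $h$ is symmetric in them. We may therefore serve the $l$th newly requested variable with pair $l$, so that only the first $mk$ pairs are recorded. Given these pairs and all rows, $h$ is Gaussian. Its mean $\beta b+\sum_{i\le mk}\gamma_ia_i$ tends to $\beta b$, and its covariance $q^{-1}\sum_{i>mk}a_ia_i^\top$ tends to $\Sigma$, both in probability. Finally, Pinsker's inequality bounds the distance between $\mathcal N(\beta b,\Sigma)$ and $\mathcal N(0,\Sigma)$ as claimed. ∎

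### B.2 The hard model

Increasing $k$ or $m$ only adds information. At the cost of a constant factor in $\varrho$, we may thus assume that both exceed a large constant. Set
$$n=\lfloor\sqrt{\min\{k,m\}}\rfloor,\qquad L=\lceil1000\log m\rceil,\qquad M=c_0\log n,$$
where $c_0>0$ is a small constant. We have $L\le n^{3\alpha}$ for large $n$. We choose $\alpha$ so small that each factor $L^{O(1)}$ below is at most $n^{1/10}$. From now on, $o(1)$ refers to $q\to\infty$ followed by $n\to\infty$.

There are three groups of factors.

- For $j=0,\dots,L$, *class $j$* has $\lceil n(1+j)^{-3/2}\rceil$ factors, each with *rate* $x_j=M(1+j^2)/(1+L^2)$. The classes contain at most $3n$ factors in total.
- The *reservoir* has $n$ factors of rate $M$. Class and reservoir factors are called *main* factors. Write $x(t)$ for the rate of main factor $t$, and put $\Lambda=\sum_tx(t)\in[n,4nM]$.
- There are $L$ *layers* of *masking* factors, with $D=\lceil\Lambda\rceil$ factors in each layer.

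Let $b_t=1/(2\sqrt n)$ on main factors and $b_f=0$ on masking factors.

A row drawn from $\mu$ is *attached* to main factor $t$ with probability $x(t)/(2k)$, and is zero with the remaining probability. An attached row has loading $1/2$ on its main factor. In each layer $l$, it also has loading $\eta_l$ on one uniformly chosen masking factor. The $\eta_l$ are independent $\mathcal N(0,1/(8L))$ variables, conditioned on $\sum_l\eta_l^2\le3/4$.

The matrix $\Sigma$ is diagonal, with $\Sigma_{tt}=x(t)/(8k)$ and $\Sigma_{ff}\ge c/(kL)$. Put
$$u^2=\frac{x_0}{8k}\asymp\varrho(k,m),\qquad \beta=\theta u .$$
Since $b^\top\Sigma^{-1}b\le u^{-2}$, applying Lemma B.1 costs at most $|\theta|/2+o(1)$. Afterwards, the *marks* $v_t=h_t/u$ of the main factors are independent with laws $\mathcal N(0,x(t)/x_0)$.

Let $\nu(x,v)$ be the law of a Poisson process on $\mathbb R$ with intensity $x\phi(\cdot-v)$. We call a realization of it a *cluster*. In the *cluster experiment* one observes
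$$y=\theta+B(v),\qquad B(v)=\frac1{2\sqrt n}\sum_tv_t .$$
In addition, in each of $m$ independent rounds, every main factor emits a cluster with law $\nu(x(t),v_t)$. One observes the unordered collection of these clusters, including the empty ones.

**Lemma B.2.** *The modified observations of Lemma B.1 can be simulated from the cluster experiment, without knowing $\theta$, up to TV error $o(1)$.*

*Proof.* The sets $S_j$ are disjoint with probability $1-o(1)$. Give each dataset a Poisson$(2k)$ number of rows, of which only the first $k$ are kept. The numbers of rows attached to the main factors are then independent Poisson$(x(t))$ variables. Except with probability $2me^{-cn}$, every dataset has at least $k$ rows and at most $2D$ attached rows. Note that $2Dm\le m^2$. Dropping the conditioning on the $\eta_l$ costs at most $m^2e^{-L}$.

Call a layer *good* for an attached row if its masking factor $f$ is used by no other row of the same dataset and satisfies $h_f^2\ge\Sigma_{ff}$. Given the numbers of attached rows, the layers of a fixed row are good independently, each with probability at least $0.3(1-1/D)^{2D}\ge1/60$. Except with probability $m^2e^{-L/480}=o(1)$, every attached row thus has at least $L/120$ good layers.

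The loadings of row $i$ in good layers enter only $\operatorname{Cov}(W_i,Y)$. Conditionally on everything else, they add to $a_i^\top h$ a centered Gaussian variable of variance at least $c/(kL)$. This exceeds $u^2/4$ when $c_0$ is small, because $M\le c_0L$. The term $(1-\|a_i\|^2)\gamma_i$ perturbs this Gaussian variable by a quadratic function whose coefficients vanish as $q\to\infty$. Dropping it for attached rows therefore costs $o(1)$.

For a row attached to $t$, we can now write
$$\operatorname{Cov}(W_i,Y)=\tfrac u2(v_t+\zeta_i)+\text{remainder},$$
where the $\zeta_i$ are standard normal and independent of everything else. Within a dataset, the values $v_t+\zeta_i$ form the cluster of $t$. To generate the remainders and the covariances among $(X,W)$, one needs to know only which rows of the same dataset share a main factor. The clusters provide this. Zero rows contribute independent noise, and $\operatorname{Cov}(X,Y)=uy$. ∎

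### B.3 Revealing side information

The law $\mathcal N(0,1+j^2)$ is a mixture in which the uniform law on $[-1,1]$ has weight $0.4/(1+j)$. Call a class factor *free* if its mark comes from this component. With probability $1-o(1)$, the numbers $n_j$ of free factors in the classes satisfy
$$n_j\ge0.2\,n(1+j)^{-5/2}\qquad(0\le j\le L).\tag{9}$$
Likewise, with probability $1-o(1)$, at least $0.2n/(1+L)$ reservoir marks lie in $[-1,1]$.

Let $\psi(w)=\phi(|w|+1)$, and let $\nu_*$ be the law of a Poisson process with intensity $M\psi$. For $|v|\le1$ we have $\phi(\cdot-v)\ge\psi$, and hence $\nu(M,v)\ge e^{-M}\nu_*$. So each of these reservoir factors draws its cluster from $\nu_*$ with probability $e^{-M}\ge n^{-1/10}$. With probability $1-o(1)$, at least $n_*=\lceil\sqrt n\rceil$ of them do so in every round.

Reveal which factors are free, and reveal all other marks. In each round, also reveal the clusters of all non-free factors except $n_*$ of those drawn from $\nu_*$. The law of this information does not depend on $\theta$. We condition on it and on the events above.

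The vector $v$ of free marks is now uniform on a cube. Each round has law
$$P_v=\nu_*^{\,n_*}\prod_{t\text{ free}}\nu(x(t),v_t).$$
Here products denote convolution under the union of unordered collections of clusters. The variation norm $\|\cdot\|_1$ of complex measures is submultiplicative for this commutative product.

### B.4 Directions that the datasets cannot see

**Lemma B.3.** *Let $v$ lie in the cube. Suppose that real numbers $V_t$, indexed by the free factors, satisfy*
$$\sum_tV_t\,x(t)^l\,v_t^i=0\qquad(1\le l\le L,\ \ 0\le i<L).\tag{10}$$
*Then $\big\|\sum_tV_t\,\partial_{v_t}P_v\big\|_1\le C\sqrt M\,2^{-L}\sum_t|V_t|$.*

*Proof.* For scalar $x$ and $w$, the density of $\nu(x,w)$ with respect to $\nu_*$, at a cluster $\{\xi_1,\dots,\xi_N\}$, is
$$f_{x,w}=e^{M\int\psi-x}\prod_{i=1}^N\frac{x\phi(\xi_i-w)}{M\psi(\xi_i)} .$$
This is entire in $(x,w)$ and has mean one under $\nu_*$. On the complex polydisc $|x|\le4M$, $|w|\le4$, the exponential formula for Poisson processes gives
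$$\int|f_{x,w}|^2d\nu_*=\exp\Big(M\!\int\!\psi-2\operatorname{Re}x+\frac{|x|^2}M\int\frac{|\phi(\cdot-w)|^2}{\psi}\Big)\le e^{CM}\le n^{1/10},$$
provided $c_0$ is small.

Put $\nu=\nu(x,w)$ and $\Delta=\nu_*-\nu$. The density of $\Delta^i\nu_*^{n_*-i}$ with respect to $\nu_*^{n_*}$ is an average over the $i$-subsets of the $n_*$ clusters. Each term is the product of $1-f_{x,w}$ over the subset, and distinct terms are orthogonal. Hence, for $1\le i\le L$,
$$\|\Delta^i\nu_*^{n_*-i}\|_1\le n^{i/20}\binom{n_*}i^{-1/2}\le\Big(\frac{n^{1/10}L}{n_*}\Big)^{i/2}\le2^{-i}.\tag{11}$$

Define the truncated logarithm
$$\Psi(x,w)=-\sum_{i=1}^L\frac1i\Delta^i\nu_*^{n_*-i}.$$
It is holomorphic, with norm at most one on the polydisc. Cauchy's estimates give
$$\Psi=\sum_{l,i\ge0}\Psi_{li}\,(x/M)^lw^i,\qquad \|\Psi_{li}\|_1\le4^{-l-i}.$$
At $x=0$ the cluster is always empty, so $\Psi_{0i}=0$ for $i\ge1$. By (10), all terms with $l,i\le L$ cancel in $\sum_tV_t\,\partial_w\Psi(x(t),v_t)$. This sum therefore has norm at most $C2^{-L}\sum_t|V_t|$.

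Since $\nu=\nu_*-\Delta$, a telescoping sum gives
$$\nu_*^{n_*}\,\partial_w\nu=\nu\,\partial_w\Psi+(\partial_w\nu)\,\Delta^L\nu_*^{n_*-L}.$$
For real parameters, the score of $\nu$ in $w$ has variance $x$, so $\|\partial_w\nu\|_1\le\sqrt M$. Multiply the identity at $(x(t),v_t)$ by the laws of the other free factors. By (11),
$$\Big\|\partial_{v_t}P_v-\partial_w\Psi(x(t),v_t)\prod_{t'\text{ free}}\nu(x(t'),v_{t'})\Big\|_1\le\sqrt M\,2^{-L}.$$
The product does not depend on $t$. Summing with weights $V_t$ proves the lemma. ∎

### B.5 Moving the confounding bias

**Lemma B.4.** *On the cube, there are a smooth vector field $V$ and a smooth function $\chi$ with values in $[0,1]$ such that:*

*(a) $V$ satisfies (10) everywhere, $\sum_t|V_t|\le n$, and $V_t=0$ when $v_t=\pm1$;*

*(b) $V\cdot\nabla B=\chi$ and $\mathbb E\chi=1-o(1)$;*

*(c) $\mathbb E|\operatorname{div}V|\le C$.*

*Proof.* Let $\delta_j=\prod_{i\ne j}x_i/(x_i-x_j)$ be the Lagrange weights for extrapolation from $x_0,\dots,x_L$ to zero. Then
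$$\sum_j\delta_j=1,\qquad\sum_j\delta_jx_j^l=0\quad(1\le l\le L),\qquad|\delta_j|\le\frac8{1+j^2}.\tag{12}$$
For the last bound, note that $\prod_{i=0}^L(1+i^2)\le(L!)^2\sinh(\pi)/\pi$. Also, $\prod_{i\ne j}|i^2-j^2|$ equals $(L!)^2$ for $j=0$, and equals $(L-j)!(L+j)!/2\ge(L!)^2/2$ otherwise.

Let $w$ be uniform on $[-1,1]$ and put $\omega(w)=\frac32(1-w^2)$. Let $p=(p_0,\dots,p_{L-1})^\top$ consist of the orthonormal polynomials for this weight, so that $\mathbb E[\omega pp^\top]=I$ and $p_0=1$. They are normalized derivatives of Legendre polynomials. On $[-1,1]$, they and their derivatives are therefore bounded by $L^{O(1)}$.

With sums taken over the free factors of class $j$, put
$$\Gamma_j=\frac1{n_j}\sum_t(\omega pp^\top)(v_t),\qquad z_j=\frac1{n_j}\sum_t(\omega p)'(v_t).$$
We have $\mathbb E\Gamma_j=I$, and $\mathbb Ez_j=0$ because $\omega(\pm1)=0$. By (9),
$$\mathbb E\|\Gamma_j-I\|_F^2+\mathbb E\|z_j\|^2\le L^{O(1)}/n .\tag{13}$$

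Fix a smooth cutoff $\chi_0$ that equals one on $[0,1/8]$ and zero on $[1/4,\infty)$. Let $\chi=\chi_0(\sum_j\|\Gamma_j-I\|_F^2)$. Then $\mathbb E\chi=1-o(1)$ by (13), and $\|\Gamma_j^{-1}\|\le2$ on the support of $\chi$. With $e_0=(1,0,\dots,0)^\top$, define, for $t$ in class $j$,
$$V_t=2\sqrt n\,\chi\,\frac{\delta_j}{n_j}\,\omega(v_t)\,p(v_t)^\top\Gamma_j^{-1}e_0 .$$

Summing over class $j$ gives $\sum_tV_t\,p(v_t)=2\sqrt n\chi\delta_je_0$. Thus, for every polynomial $g$ of degree less than $L$, the class sum of $V_t\,g(v_t)$ is $2\sqrt n\chi\delta_j\,\mathbb E[\omega g]$. Now (12) yields (10) and $V\cdot\nabla B=\chi$. Moreover, $\sum_t|V_t|\le\sqrt nL^{O(1)}\le n$. This proves (a) and (b).

For (c), each partial derivative of $\chi\Gamma_j^{-1}$ is bounded by $L^{O(1)}/n$, and there are at most $3n$ free factors. Therefore
$$\Big|\operatorname{div}V-2\sqrt n\,\chi\sum_j\delta_j\,z_j^\top\Gamma_j^{-1}e_0\Big|\le\frac{L^{O(1)}}{\sqrt n}.$$
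By (13) and the Cauchy–Schwarz inequality, replacing each $\Gamma_j^{-1}$ by $I$ costs another $L^{O(1)}/\sqrt n$ in expectation. The variables $z_j^\top e_0=-3n_j^{-1}\sum_tv_t$ are independent and centered, with variances $3/n_j$. By (9) and (12),
$$n\,\mathbb E\Big(\sum_j\delta_j\,z_j^\top e_0\Big)^2=3n\sum_j\frac{\delta_j^2}{n_j}\le C\sum_j(1+j)^{-3/2}\le C .$$
This proves (c). ∎

### B.6 Completing the proof

Let $\Phi(\mathcal D,y)\in[0,1]$ be a test, where $\mathcal D$ denotes the $m$ collections of clusters. By approximation, it suffices to consider tests with a bounded continuous derivative in $y$. Put $F(v,y)=\int\Phi(\cdot,y)\,dP_v^{\otimes m}$.

Integration by parts on the cube has no boundary terms, by Lemma B.4(a). Together with part (b), it gives
$$\frac d{d\theta}\,\mathbb E\big[\chi\,F(v,\theta+B(v))\big]=-\mathbb E[F\operatorname{div}V]-\mathbb E[V\cdot\nabla_vF].$$
The first term is at most $C$ in absolute value. By Lemma B.3, the second is at most $Cmn\sqrt M\,2^{-L}=o(1)$. Since $\mathbb E\chi=1-o(1)$, the laws at $0$ and at $\theta$ are within TV distance $C|\theta|+o(1)$.

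Adding the errors from Lemmas B.1 and B.2 and from Section B.3 gives a bound of the same form for the original observations. For a small constant $\epsilon$, this bound is at most $1/2$ whenever $|\beta|\le\epsilon u$. This proves Theorem 4.1(ii).

Thresholding an estimator at $\epsilon u/2$ gives a test of $\beta=0$ against $\beta=\epsilon u$. By Markov's inequality, every estimator thus has worst-case mean squared error at least $\epsilon^2u^2/16\asymp\varrho(k,m)$. ∎

## Appendix C. Proof of Theorem 6.1

**Upper bound.** Let $d$ be the largest integer with $\binom d2\le m$, so that $d\ge\sqrt m$. Draw $d\lfloor k/2\rfloor$ independent uniform indices and split them into $d$ equal blocks. Record each pair of blocks in one dataset, padded to size $k$. All covariances within the pool are then known, and Lemma A.1 gives error at most $3/(k\sqrt m)$.

**Lower bound.** Let $n=4\lceil C_1k\sqrt m\rceil$, where $C_1$ is a large constant. Take $2n$ factors, with basis vectors $e_1,\dots,e_n,f_1,\dots,f_n$. Draw a uniform permutation $\sigma$ and independent uniform signs $s_t$. Let $\mu$ be uniform on the $2n$ unit vectors
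$$(e_t+s_tf_{\sigma(t)})/\sqrt2\quad\text{(type $t$)},\qquad f_t\quad\text{(type $t'$)}.$$
Set $b=n^{-1/2}\sum_te_t$ and $\beta=\theta/\sqrt n$, where $\theta$ is uniform on $[-1/20,1/20]$.

In the bases $(e_t,s_tf_{\sigma(t)})$, the matrix $\Sigma$ has blocks $\frac1{4n}\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$. Thus $b^\top\Sigma^{-1}b=6n$, and applying Lemma B.1 costs less than $0.1$ for large $q$.

Give the procedure the type of every variable, together with
$$y_t=\sqrt n\,h^\top(e_t+s_tf_{\sigma(t)}),\qquad y_t'=\sqrt n\,h^\top f_t,\qquad y_0=\sqrt n\operatorname{Cov}(X,Y)=\theta+B .$$
Here
$$B=n^{-1/2}\sum_{t=1}^n(y_t-s_ty'_{\sigma(t)})\sim\mathcal N(0,1/4).$$
Write $y=(y_1,\dots,y_n)$, and similarly $y'$. Given $(\sigma,s)$, the pairs $(y_t,s_ty'_{\sigma(t)})$ are independent centered Gaussians with covariance $\frac14\left(\begin{smallmatrix}6&4\\4&3\end{smallmatrix}\right)$.

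The datasets now amount to at most $Q=mk^2$ adaptive queries of the form "is $\sigma(t)=l$, and if so, what is $s_t$?" Call $t$ *discovered* if such a query succeeds. We fix the types and the procedure's own randomness, which are independent of everything else.

*Few indices are discovered.* Suppose first that $(y,y',y_0)$ were independent of $(\sigma,s)$. Take a union bound over the positions and signs of the first $n/2$ distinct successful queries. The probability of discovering $n/2$ indices would then be at most
$$\pi_0=\binom Q{n/2}\Big(\frac2n\Big)^{n/2}\le\Big(\frac{4eQ}{n^2}\Big)^{n/2}.$$
Comparison with independent Gaussian coordinates gives $I(\sigma,s;y,y')\le n\log3$. The number $y_0$ adds at most $C$ to this mutual information, since it has bounded variance and $\theta$ is independent uniform noise. By data processing for relative entropy, the actual probability of discovering $n/2$ indices is at most
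$$\frac{n\log3+C}{(n/2)\log\big(n^2/(4eQ)\big)}\le0.1,$$
provided $C_1$ is large.

*Undiscovered signs leave $B$ uncertain.* Call $t$ *regular* if $|y_t|\le C_2$ and $1/C_2\le|y'_{\sigma(t)}|\le C_2$. For a large constant $C_2$, Markov's inequality shows that at least $3n/4$ indices are regular with probability at least $0.9$. Given $(\sigma,y,y')$, the signs are independent, and each regular sign takes either value with probability at least $c$.

Run the procedure with a fixed number $w$ in place of $y_0$, and let $\hat\theta_w$ be its estimate of $\theta$. Let $E_w$ be the event that at least $n/4$ regular indices remain undiscovered. Conditioning further on the answers does not change the law of the undiscovered signs. The Berry–Esseen theorem, applied to the regular ones, gives
$$\mathbb P\big(|B-w+\hat\theta_w|\le\delta,\ E_w\big)\le C(\delta+n^{-1/2}).$$
Given $(\sigma,s,y,y')$, the density of $y_0$ is at most $10$. Integrating over $|w|\le2$ therefore yields
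$$\mathbb P\big(|\hat\theta-\theta|\le\delta,\ |y_0|\le2,\ E_{y_0}\big)\le C(\delta+n^{-1/2})\le0.1$$
for a small constant $\delta$ and large $C_1$.

Finally, $\mathbb P(E_{y_0}^c)\le0.2$ and $\mathbb P(|y_0|>2)\le0.1$. Including the cost of Lemma B.1, we obtain $\mathbb P(|\hat\beta-\beta|\le\delta/\sqrt n)\le1/2$. The mean squared error is thus at least $\delta^2/(2n)\ge c/(k\sqrt m)$. ∎
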